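\documentclass[11pt]{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathptmx}
\usepackage[round]{natbib}

\newcommand{\PP}{\mathcal{P}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\pr}[1]{\mathsf{#1}}
\newcommand{\sq}{\sqsubseteq}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Nested Stable-Unstable Programs:\\
A Dichotomy over Finite and $\omega$-Categorical Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Under the stable-unstable semantics, one logic program serves as the oracle of
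another, and $k$ normal programs nested in this way reach the $k$th level of the
polynomial hierarchy. We ask which building blocks make this possible. The
building blocks form a \emph{language}, a set of relations that each program may
conjoin. Neither equality nor constants are assumed to be available.
We assign to every language a \emph{rank}. If the rank $r$ is finite then, over
any domain, the existence of a stable-unstable model is PSPACE-hard for
unbounded nesting and $\Sigma^P_{k-2r-10}$-hard at each depth $k>2r+10$. If the
rank is infinite and the language consists of finitely many relations definable
in a finite or $\omega$-categorical structure, then the problem is in P even for
unbounded nesting. For every such language, unbounded nesting is therefore in P
or PSPACE-hard. In contrast, at depth one $\omega$-categorical languages are
known to have intermediate complexities unless P${}={}$NP. We also prove the
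dichotomy for all finite languages over the integers that contain addition, and
we give explicit classifications for temporal constraints and for arbitrary sets
of propositional modules.
\end{abstract}

\noindent\emph{Keywords:} stable-unstable semantics, polynomial hierarchy,
restricted quantification, infinite-domain constraints

%-----------------------------------------------------------------------------

\section{Introduction}
\label{sec:intro}

In answer set programming (ASP), the solutions of a problem are represented by
the stable models of a logic program \citep{GL88}. Normal programs suffice for
problems in NP. For harder problems, \citet{BJT16} proposed to pair a generating
program with a testing program. A \emph{stable-unstable model} is a stable model
of the generator for which the tester has none. The tester may have a tester of
its own, and $k$ nested normal programs give a $\Sigma^P_k$-complete problem.

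Bogaerts et al.\ remark that other classes of programs can take the place of
normal programs. This raises the question of what a class must be able to
express for nesting to climb the polynomial hierarchy (PH). The complexity of
the class itself is a poor guide. Binary implications and linear equations are
both easy to solve, but we shall see that nested implications are
PSPACE-complete while nested equations stay polynomial. The question also
extends beyond propositional programs, because ASP systems are routinely
combined with constraints over time points, integers, and other infinite
domains.

Over infinite domains, a general answer looks unlikely at first. Depth one is
the constraint satisfaction problem (CSP). The standard setting for
infinite-domain CSPs is that of $\omega$-categorical structures, and it contains
coNP-intermediate problems unless P${}={}$NP \citep{BG08}. The usual quantified
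version of the CSP has unexpected complexities already over finite domains
\citep{ZM22}.

In this paper, we show that unbounded nesting has a dichotomy nevertheless.
\emph{For every finite set of relations definable in a finite or
$\omega$-categorical structure, stable-unstable model existence is in P or
PSPACE-hard.} We assume neither equality nor constants. The hard case is
PSPACE-complete for finitely bounded homogeneous structures, which include all
finite domains and the order of the rationals.

The dividing line is \emph{rectangularity}: a relation is rectangular if any two
of its fibers are equal or disjoint. We close the given relations under
conjunction, projection, and one further operation that describes two levels of
testing. If a non-rectangular relation appears, then a forcing argument encodes
quantified Boolean formulas (QBFs). This half of the result holds over every
domain. If none appears, then under the assumptions above Ramsey's theorem
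reduces satisfiability to a tractable finite-domain problem, and nested testers
can be removed two at a time. The stage at which rectangularity first fails is
the \emph{rank}. In the finitely bounded case, it determines the level of the PH
reached at each fixed depth up to an additive constant of ten.

We discuss earlier work in Section~\ref{sec:related} and fix notation in
Section~\ref{sec:prelim}. Section~\ref{sec:rank} defines the rank and states the
main theorem. In Section~\ref{sec:apps}, we apply it to temporal constraints,
arithmetic, and propositional modules. The algorithm is given in
Section~\ref{sec:alg} and the hardness proof in Section~\ref{sec:beyond}.
Section~\ref{sec:concl} concludes.

%-----------------------------------------------------------------------------

\section{Related Work}
\label{sec:related}

Pairs of guess and check programs were studied by \citet{EP06}. The recursive
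version is due to \citet{BJT16}, and the language ASP(Q) of \citet{ART19}
expresses the same nesting with explicit quantifiers. In constraint programming,
it is known as restricted quantification, or QCSP$^+$ \citep{BLV07}. Our results
can equally be read as a classification of QCSP$^+$ by constraint language.

The closest classifications concern depths one and two over finite domains.
Depth one is settled by the CSP dichotomy of \citet{Bulatov17} and
\citet{Zhuk20}. Depth two is non-containment of primitive positive formulas. For
this problem, \citet{BCV13} proved a trichotomy subject to two conjectures,
which have since been confirmed by the CSP dichotomy and by \citet{Barto18}. For
$\omega$-categorical structures, depth one already includes intermediate
problems \citep{BG08,BBHS26} and problems complete for higher levels of the PH
\citep{GR26}. We use none of these results.

In the ordinary quantified CSP (QCSP), universal variables are unconstrained.
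Every finite-domain QCSP is in $\Pi^P_2$ or PSPACE-complete \citep{Zhuk24}, and
several complexities occur within $\Pi^P_2$ \citep{ZM22}. Over infinite domains,
\citet{ZMW23} classified the languages definable from equality. \citet{BC09}
treat quantifiers that are restricted by arbitrary unary relations. In our
setting, both players are restricted by conjunctions from the same language,
and this changes the boundary of tractability. A Maltsev polymorphism makes a
finite-domain QCSP polynomial \citep{BBCJK09}, whereas
Example~\ref{ex:equality} has one and is PSPACE-complete under nesting.

Particular numerical languages have also been studied. \citet{ERSW14} show that
quantified implications between systems of linear inequalities reach every level
of the PH. \citet{HMP24} decide sentences about linear equations in polynomial
time when the number of negations is fixed. Their negations may occur anywhere.
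Ours form a single chain, but their number is unbounded.

Several of our tools have a history. The operation in Definition~\ref{def:rank}
generates the $h$-formulas of \citet{Palyutin80} in the model theory of reduced
products, where rectangularity is called normality. Describing a rectangular
relation by its behavior at successive coordinates follows \citet{BD06} and
\citet{DR13}. The deadlines in Section~\ref{sec:beyond} adapt the remoteness of
simultaneously played games \citep{Smith66}. The way we read truth values off a
preorder comes from set-theoretic forcing \citep{Kunen80}.

%-----------------------------------------------------------------------------

\section{Preliminaries: Combined Programs over a Language}
\label{sec:prelim}

We recall the definitions of \citet{BJT16}. A \emph{$1$-combined program} is a
normal program, possibly with parameters (input atoms), and its stable-unstable
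models are its parameterized stable models. A \emph{$k$-combined program} is a
pair $(\PP,\CC)$ of a normal program and a $(k-1)$-combined program whose
parameters are the atoms it shares with $\PP$. Its \emph{stable-unstable models}
are the parameterized stable models of $\PP$ that agree on the shared atoms with
no stable-unstable model of $\CC$.

A \emph{language} $\Gamma$ is a set of finitary relations on a nonempty set $D$.
It is \emph{finite} if it has finitely many relations; $D$ may still be
infinite. A \emph{primitive positive (pp) formula} over $\Gamma$ is a
conjunction of atoms $R(v_1,\dots,v_n)$ with $R\in\Gamma$, in which some
variables are existentially quantified. Repeated variables, unused free
variables, and the empty conjunction are allowed. Equality and constants are
available only if $\Gamma$ contains them. Single letters will often denote
tuples.

\begin{definition}[Tower]
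Let $x_0,\dots,x_k$ be disjoint tuples of variables. A \emph{tower} of depth $k$
over $\Gamma$ with parameters $x_0$ is a sequence $(A_1,\dots,A_k)$ of pp
formulas, called \emph{guards}, where the free variables of $A_i$ are among
$x_0,\dots,x_i$. It stands for the formula
\begin{equation}\label{eq:tower}
\exists x_1\bigl(A_1\land\lnot\exists x_2\bigl(A_2\land\dots\land
\lnot\exists x_k\,A_k\bigr)\bigr).
\end{equation}
The tower of depth $0$ is false. We write $\SU(\Gamma)$ for the problem of
deciding whether a tower without parameters is true, and $\SU_k(\Gamma)$ for its
restriction to depth $k$.
\end{definition}

For finite $D$, towers describe the combined programs built from a given set of
modules. A variable $v$ is represented by atoms $\pr{val}(v,a)$, $a\in D$, of
which a choice rule selects exactly one. A \emph{module} for $R$ is a normal
program that takes such atoms as parameters and has a stable model exactly when
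they encode a tuple of $R$. Its other atoms are private and may be defined
recursively. Move the quantified variables of $A_i$ into $x_i$. Let $\PP_i$ take
the atoms for $x_1,\dots,x_{i-1}$ as parameters, choose values for $x_i$, and
contain a fresh copy of a module for each atom of $A_i$. By the splitting
theorem \citep{LT94} and induction on $k$, the program
$(\PP_1,(\PP_2,\dots))$ has a stable-unstable model iff \eqref{eq:tower} holds.
For infinite $D$, the variables are theory variables as in constraint ASP, and
\eqref{eq:tower} is the corresponding semantics.

A tower is also a game. In round $i$, values for $x_i$ are chosen by Player~1 if
$i$ is odd and by Player~2 if $i$ is even. The move is \emph{legal} if $A_i$
holds, and otherwise it \emph{violates} $A_i$. The first violator loses. If
there is no violation, the player of round $k$ wins. Formula \eqref{eq:tower}
holds iff Player~1 has a winning strategy, and otherwise Player~2 has one. For
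convenience, play always continues through all $k$ rounds.

An \emph{automorphism} of $\Gamma$ is a permutation of $D$ that maps each
relation onto itself. We call $\Gamma$ \emph{tame} if it is finite and its
automorphism group has finitely many orbits on $D^4$. A countable structure is
\emph{$\omega$-categorical} iff its automorphism group has finitely many orbits
on $n$-tuples for every $n$. Hence any finite language that is first-order
definable in a finite or $\omega$-categorical structure is tame.

We call a finite language \emph{finitely bounded} if it is first-order definable
in a finitely bounded homogeneous structure. This is an at most countable
structure with a finite relational signature in which every isomorphism between
finite substructures extends to an automorphism, and whose finite substructures
are characterized by finitely many forbidden ones. Such languages are tame, and
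every relation invariant under the automorphisms of the structure has a
quantifier-free definition in it \citep{Bodirsky21}. Examples are the finite
languages over finite domains and those definable in $(\QQ,<)$. Hardness always
refers to polynomial-time many-one reductions.

%-----------------------------------------------------------------------------

\section{The Rank of a Language}
\label{sec:rank}

Two levels of testing can say that there is a candidate and that every candidate
can be answered. We turn this into an operation on relations. For a relation
$E(x,y)$, write $E(x)$ for the \emph{fiber} $\{y\mid E(x,y)\}$.

\begin{definition}[Rank]\label{def:rank}
For relations $E(x,y)$ and $F(x,y)$, let
\[
E\rhd F=\{x\mid \emptyset\neq E(x)\subseteq F(x)\}.
\]
Let $\Gamma_0$ consist of the relations pp definable over $\Gamma$. Let
$\Gamma_{i+1}$ consist of those pp definable over
$\Gamma_i\cup\{E\rhd F\mid E,F\in\Gamma_i\}$. A relation $R$ is
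\emph{rectangular} if, for every division of its coordinates into two groups,
\[
R(a,c)\land R(b,c)\land R(b,d)\quad\text{implies}\quad R(a,d).
\]
The \emph{rank} of $\Gamma$ is the least $i$ such that $\Gamma_i$ contains a
non-rectangular relation, or $\infty$ if there is none.
\end{definition}

\begin{example}\label{ex:coset}
Boolean implication and the order on $\QQ$ are not rectangular, so languages
containing them have rank $0$. Now let $D$ be an abelian group. Call a relation
\emph{affine} if it is empty or a coset of a subgroup of $D^n$. Affine relations
are rectangular and closed under pp definitions. If $F\subseteq E$ are affine,
then the nonempty fibers of $F$ are cosets of one fixed subgroup, and likewise
for $E$. So $E(x)=F(x)$ holds either for all $x$ with $F(x)\neq\emptyset$ or for
none, and $E\rhd F$ is the projection of $F$ or empty. Since
$E\rhd F=E\rhd(E\cap F)$ in general, every affine language has rank $\infty$.
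\end{example}

\begin{example}\label{ex:equality}
Let $D=\{0,0',1,2\}$, let $\pi:D\to\ZZ_3$ identify $0'$ with $0$, and let
$\Gamma$ consist of the relation $\pi(x)+\pi(y)=\pi(z)$. All relations in all
$\Gamma_i$ are preimages of affine relations, so the rank is $\infty$. Now add
equality. The pp definable relations remain rectangular, as they are
intersections of old ones with equations. But
$(\pi(x)=\pi(y))\rhd(x=y)$ is $\{1,2\}$, from which we can pp define the
non-rectangular relation $\pi(x)+\pi(y)\neq0$. The rank has become $1$.
\end{example}

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a language of rank $r$.
\begin{enumerate}
\item If $r<\infty$, then $\SU(\Gamma)$ is PSPACE-hard, and $\SU_k(\Gamma)$ is
$\Sigma^P_{k-2r-10}$-hard for every $k>2r+10$.
\item If $\Gamma$ is tame, then $\SU_k(\Gamma)$ is in P for every $k\leq2r$. If
$\Gamma$ is tame and $r=\infty$, then $\SU(\Gamma)$ is in P.
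\item If $\Gamma$ is finitely bounded, then $\SU(\Gamma)$ is in PSPACE, and
$\SU_k(\Gamma)$ is in $\Sigma^P_{k-2r}$ for every $k>2r$.
\end{enumerate}
In particular, $\SU(\Gamma)$ is in P or PSPACE-hard for every tame $\Gamma$, and
in P or PSPACE-complete for every finitely bounded $\Gamma$.
\end{theorem}

Thus, adding equality in Example~\ref{ex:equality} turns a polynomial problem
into a PSPACE-complete one. Also, if a tame language is not polynomial at depth
one, then it has rank $0$ and climbs the whole PH at most ten levels behind
normal programs. We prove Parts 2 and 3 in Section~\ref{sec:alg} and Part 1 in
Section~\ref{sec:beyond}. The next two lemmas are needed both for the algorithm
and for the applications. The first is a standard argument, stated here without
equality.

\begin{lemma}\label{lem:maltsev}
Let $\Delta$ be a finite language whose pp definable relations are rectangular,
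and let $B\subseteq D$ be finite. There is a map $m:B^3\to D$ with
$m(a,a,b)=m(b,a,a)=b$ that, applied coordinatewise, sends any three tuples of
$R\cap B^n$ into $R$, for every $R\in\Delta$ of arity $n$.
\end{lemma}

\begin{proof}
Regard the values $m(a,b,c)$ as variables. The last requirement is a finite
conjunction of atoms, and the three projections $p_1,p_2,p_3$ are solutions.
Take the variables $m(a,a,b)$ as one group and the variables $m(b,a,a)$ with
$a\neq b$ as the other, and quantify the rest. Then $p_3$ and $p_2$ agree on the
second group, and $p_2$ and $p_1$ on the first. By rectangularity, some solution
agrees with $p_3$ on the first group and with $p_1$ on the second.
\end{proof}

If $m$ takes its values in $B$, it is called a \emph{Maltsev polymorphism} of
the restriction of $\Delta$ to $B$.

A tower is \emph{cumulative} if each guard implies the preceding one. Replacing
$A_i$ by $A_1\land\dots\land A_i$ makes any tower cumulative without changing
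its meaning. If $(A_1)$ is false, then so is the tower. If $(A_1,A_2)$ is true,
then so is the tower. In the remaining case, we can remove two levels.

\begin{lemma}\label{lem:peel}
Let $(A_1,\dots,A_k)$, $k\geq2$, be a cumulative tower without parameters such
that $(A_1)$ is true and $(A_1,A_2)$ is false. For $1\leq i\leq k-2$, put
$E_i=A_{i+1}$ and $F_i=\exists x_{i+2}\,A_{i+2}$. Suppose that $V_i$ is a
formula such that, for all $(x_1,\dots,x_{i+1})\in F_i$,
\begin{equation}\label{eq:local}
E_i(x_1,\dots,x_i)=F_i(x_1,\dots,x_i)\quad\text{iff}\quad V_i(x_{i+1}).
\end{equation}
Then the guards
\[
A'_i=\exists x_{i+1}\exists x_{i+2}\,
\bigl(A_{i+2}\land V_1(x_2)\land\dots\land V_i(x_{i+1})\bigr)
\qquad(1\leq i\leq k-2)
\]
form a cumulative tower with the same truth value.
\end{lemma}

\begin{proof}
View the tower as a game in which a player without a legal move loses. Call a
position \emph{open} if there is a legal move and every legal move has a legal
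reply. The initial position is open by assumption, and no position of length
$k-1$ or $k$ is open. For $1\leq i\leq k-2$, the open positions of length $i$
form the relation $S_i=E_i\rhd F_i$.

A legal move from an open position to a position that is not open loses. Indeed,
the opponent then has a legal move, and hence has one without a reply. Deleting
these losing moves does not change the winner. So the tower is equivalent to the
cumulative tower with guards $S_1\land\dots\land S_i$, $1\leq i\leq k-2$.

Every position in $S_i$ extends to a solution of $A_{i+2}$. For any solution of
$A_{i+2}$ and any $h\leq i$, cumulativity gives $(x_1,\dots,x_{h+1})\in F_h$. By
\eqref{eq:local}, such a solution satisfies $S_h$ iff it satisfies $V_h$. Thus
$A'_i$ is equivalent to $S_1\land\dots\land S_i$.
\end{proof}

%-----------------------------------------------------------------------------

\section{Applications}
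\label{sec:apps}

We now make the dividing line explicit for three families of languages. The last
two include languages that are not tame.

\subsection{Temporal Constraints}

\begin{proposition}
Let $\Gamma$ be a finite language that is first-order definable in $(\QQ,<)$.
Then $\SU(\Gamma)$ is in P if every nonempty relation of $\Gamma$ is defined by
a conjunction of equalities, and PSPACE-complete otherwise.
\end{proposition}

\begin{proof}
Conjunctions of equalities are affine, so the rank is $\infty$ in the first
case. It remains to show that it is $0$ in the second. Suppose that all of
$\Gamma_0$ is rectangular. Take a nonempty $R\in\Gamma_0$ of least arity $n$
that is not a conjunction of equalities. Clearly $n\geq2$. No two coordinates of
$R$ are always equal, since we could otherwise drop one. By minimality, all
proper projections of $R$ are therefore full.

Fix a coordinate. By rectangularity, its fibers over the other coordinates
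partition $\QQ$. The partition is invariant under order automorphisms, so it has
a single class or only singleton classes. The former would make $R$ full. Hence
each entry of a tuple in $R$ is determined by the other entries. It must then
equal one of them, as otherwise an automorphism would move it and fix the
others. Applying this to a tuple whose last $n-1$ entries are distinct gives
$n=2$. But then the two coordinates are always equal, a contradiction.
\end{proof}

\subsection{Arithmetic Constraints}

For affine languages, all depths reduce to the first two.

\begin{proposition}\label{prop:affine}
If $\Gamma$ is an affine language over an abelian group, then $\SU(\Gamma)$ is
decidable in polynomial time with oracles for $\SU_1(\Gamma)$ and
$\SU_2(\Gamma)$.
\end{proposition}

\begin{proof}
Use the oracles to test the assumptions of Lemma~\ref{lem:peel}. By
Example~\ref{ex:coset}, each $V_i$ can be taken to be true or false. It is true
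iff $E_i(x,y)\land\exists y'\,F_i(x,y')$ implies $F_i(x,y)$, which is one query
to $\SU_2(\Gamma)$. If some $V_i$ is false, cut the new tower off before the
first such $i$. We obtain a shorter tower over $\Gamma$ whose guards have no new
atoms, and repeat until the depth is at most one.
\end{proof}

\begin{theorem}\label{thm:arith}
Let $\Gamma$ be a finite language containing $x+y=z$. Suppose that $D=\ZZ$, or
that $D=\QQ$ and $\Gamma$ is first-order definable in $(\QQ,+,<,1)$. Then
$\SU(\Gamma)$ is in P if $\Gamma$ is affine, and PSPACE-hard otherwise.
\end{theorem}

\begin{proof}
If $R\in\Gamma$ is not affine, there are $a,b,c\in R$ with $a-b+c\notin R$. The
pp definable relation $R(x+y)$ contains $(a,0)$, $(b,0)$, and $(b,c-b)$, but not
$(a,c-b)$. So the rank is $0$, and Theorem~\ref{thm:main} applies.

Now let $\Gamma$ be affine. Subgroups of $\ZZ^n$ are finitely generated.
Definable subgroups of $\QQ^n$ are subspaces, since they meet each line through
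$0$ in a finite union of points and intervals. In both cases, a pp formula
translates into an existentially quantified system of linear equations. In
polynomial time, we can decide whether such a system is solvable and compute a
solution $a$ and generators $b_j$ of its homogeneous solutions. Over $\ZZ$, this
uses the Hermite normal form \citep{KB79}. The solution set is contained in
another affine relation iff $a$ and all $a+b_j$ belong to it. This decides
$\SU_1(\Gamma)$ and $\SU_2(\Gamma)$, and Proposition~\ref{prop:affine} applies.
\end{proof}

Over $\ZZ$, the relations in Theorem~\ref{thm:arith} are arbitrary. The next
example shows that some assumption is still needed for a dichotomy.

\begin{example}\label{ex:sharp}
Let $S$ be an undecidable set of primes with at most $\ell$ members below
$2^\ell$, for every $\ell$. Let $\Gamma$ consist of $x+y=z$ over
$\bigoplus_{p\in S}\ZZ_p$. Then $\SU_2(\Gamma)$ is undecidable, because
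$p\in S$ iff $\exists x\,(px=0\land\lnot(x+x=x))$, and $px=0$ is pp definable.
On the other hand, $\SU_1(\Gamma)$ is trivial, and a tower of depth two is true
iff it is true over some $\ZZ_p$ with $p\in S$. For a tower of size $n$, truth
over $\ZZ_p$ depends only on the ranks modulo $p$ of integer matrices whose
minors are bounded by $2^{n^{O(1)}}$. Above this bound, all primes behave like
$\QQ$, and the members of $S$ below it can be given as advice. By
Proposition~\ref{prop:affine}, $\SU(\Gamma)$ is in P/poly. So it is not in P,
and it is not PSPACE-hard unless PSPACE${}\subseteq{}$P/poly.
\end{example}

\subsection{Arbitrary Sets of Propositional Modules}

Let $\MM$ be any set of finite normal programs with parameters, for instance all
ground instances of a non-ground encoding. Each member defines a Boolean
relation, namely the set of parameter values for which it has a stable model. An
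\emph{$\MM$-program} is a combined program built as in
Section~\ref{sec:prelim} from choice rules and copies of members of $\MM$, with
one atom per Boolean variable. The modules are written out in the input, so they
can contain inductive definitions of unbounded size.

\begin{proposition}
If some member of $\MM$ defines a relation that is not affine over $\ZZ_2$, then
stable-unstable model existence for $\MM$-programs is PSPACE-complete.
Otherwise, it is decidable in polynomial time with an oracle that tells whether
a member of $\MM$ has a stable model extending a given partial assignment to its
parameters.
\end{proposition}

\begin{proof}
A Boolean relation with a Maltsev polymorphism is affine, by the classification
of \citet{Post41}. By Lemma~\ref{lem:maltsev}, a single non-affine relation
therefore has rank $0$, which gives hardness. Membership in PSPACE is immediate.

In the affine case, use the oracle to find a tuple $a$ in the relation of each
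module, if there is one. For each coordinate $j$, also find a tuple that first
differs from $a$ at $j$, if there is one. The differences from $a$ form a basis
of the underlying subspace. Each module can thus be replaced by linear
equations. Gaussian elimination now decides depths one and two, and
Proposition~\ref{prop:affine} applies.
\end{proof}

%-----------------------------------------------------------------------------

\section{A Polynomial-Time Algorithm}
\label{sec:alg}

To use Lemma~\ref{lem:peel} for tame languages, we must solve depths one and two
and find the formulas $V_i$. We rely on one external algorithm: if a finite
language over a finite domain has a Maltsev polymorphism, then satisfiability of
its pp formulas is in P \citep{BD06}.

\subsection{From Infinite to Finite Domains}

\begin{lemma}\label{lem:finite}
Let $\Delta$ be a finite language whose pp definable relations are rectangular.
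If only finitely many of them are binary, then $\SU_1(\Delta)$ is in P.
\end{lemma}

\begin{proof}
Given a satisfiable conjunction of atoms, choose a solution whose set $S$ of
values is as small as possible. Let $\varphi_S$ have one variable for each
element of $S$ and list all atoms true in $S$. Composing the chosen solution
with a solution of $\varphi_S$ gives another solution. By minimality, all
solutions of $\varphi_S$ are injective. Hence, for distinct $a,b\in S$, the
projection $R_{ab}$ of $\varphi_S$ to the variables for $a$ and $b$ is
irreflexive. It also contains $(a,b)$.

Order $S$ and color each pair $a<b$ by $R_{ab}$. If $a<b<c$ formed a triangle of
a single color $R$, then $R(b,c)$, $R(a,c)$, and $R(a,b)$ would imply $R(b,b)$,
which is impossible. There are finitely many colors, so Ramsey's theorem bounds
$|S|$ by a constant depending only on $\Delta$. As $\Delta$ is finite, there are
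finitely many isomorphism types of substructures of at most this size. Taking
one copy of each, we obtain a finite set in which every satisfiable conjunction
has a solution. Let $B$ be a smallest such set.

Take $m:B^3\to D$ from Lemma~\ref{lem:maltsev}. Its image $S'$ is finite and
contains $B$. A solution of $\varphi_{S'}$ in $B$ is a homomorphism
$g:S'\to B$. Its restriction $h$ to $B$ is onto, by minimality of $B$, and is
thus an automorphism of the finite structure induced on $B$. Then
$h^{-1}\circ g\circ m$ is a Maltsev polymorphism of this structure. So
satisfiability in $B$, and hence in $D$, is in P.
\end{proof}

\subsection{Replacing Testers by Unary Constraints}

Let $F\subseteq E$ be relations in the variables $x$ and $y=(y_1,\dots,y_n)$,
where each $y_j$ is a single variable. For $1\leq j\leq n$, we define three
binary relations on $D$. In each case, the two tuples mentioned must have
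$y_j=a$ and $y_j=b$, respectively.
\begin{itemize}
\item $\alpha_j(a,b)$ holds if two such tuples of $E$ agree on
$x,y_1,\dots,y_{j-1}$.
\item $\beta_j(a,b)$ holds if two such tuples of $F$ agree on
$x,y_1,\dots,y_{j-1}$.
\item $\lambda_j(a,b)$ holds if two such tuples of $F$ agree on $x$.
\end{itemize}
Each is pp definable from two copies of $E$ or $F$ with shared variables. We
also define a unary relation in the variable $a$:
\[
U_j=\bigl(\lambda_j(a,b)\land\alpha_j(b,c)\bigr)\rhd\beta_j(b,c).
\]

\begin{lemma}\label{lem:unary}
Suppose that all projections of $E$ and $F$ are rectangular. For every
$(x,y)\in F$, we have $E(x)=F(x)$ iff $y_j\in U_j$ for all $j$.
\end{lemma}

\begin{proof}
Rectangularity has the following consequences. If $z\in E(x)$ and
$\alpha_j(z_j,b)$, then some tuple in $E(x)$ starts with
$z_1,\dots,z_{j-1},b$. The same holds for $F$ and $\beta_j$. If $z\in F(x)$ and
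$\lambda_j(z_j,b)$, then some tuple in $F(x)$ has $j$th entry $b$.

Suppose that $E(x)=F(x)$. The choice $b=c=y_j$ satisfies
$\lambda_j(y_j,b)\land\alpha_j(b,c)$. Consider any $b,c$ that satisfy it. There
is a $z\in F(x)$ with $z_j=b$, and hence a $z'\in E(x)$ starting with
$z_1,\dots,z_{j-1},c$. As $z'\in F(x)$, we get $\beta_j(b,c)$. Thus
$y_j\in U_j$.

Conversely, suppose that $y_j\in U_j$ for all $j$, and let $z\in E(x)$. We show
by induction on $j$ that some tuple in $F(x)$ starts with $z_1,\dots,z_j$. For
$j=0$, take $y$. If $z'\in F(x)$ starts with $z_1,\dots,z_{j-1}$, then
$\lambda_j(y_j,z'_j)$ and $\alpha_j(z'_j,z_j)$ hold. Since $y_j\in U_j$, so does
$\beta_j(z'_j,z_j)$, which gives the required tuple. For $j=n$, we obtain
$z\in F(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Parts 2 and 3]
Let $\Gamma$ be tame. Every relation in every $\Gamma_i$ is invariant under the
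automorphisms of $\Gamma$, so only finitely many unary and binary relations
occur. Let $\Delta_i$ consist of $\Gamma$ and the unary relations of $\Gamma_i$.
These languages are finite, and only finitely many of them are distinct.

Fix $i<r$. For $a,b\in D$, the language $\Delta_i\cup\{\{a\},\{b\}\}$ satisfies
the assumptions of Lemma~\ref{lem:finite}. Indeed, its pp definable relations
arise from those of $\Delta_i$ by fixing some coordinates and possibly deleting
fixed ones, which preserves rectangularity. They are invariant under the
automorphisms fixing $a$ and $b$, and by tameness these have finitely many
orbits on pairs. So $\SU_1(\Delta_i)$ is in P. Moreover, we can determine in
polynomial time which binary relation a given pp formula over $\Delta_i$
defines, by testing one pair $(a,b)$ from each orbit.

Given pp formulas over $\Delta_i$ for $F\subseteq E$, we can thus determine
$\alpha_j$, $\beta_j$, and $\lambda_j$, and look up $U_j\in\Delta_{i+1}$ in a
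fixed finite table. This also decides $\SU_2(\Delta_i)$. For a cumulative tower,
that problem asks whether $E\neq F$, where $E=A_1$, $F=\exists x_2\,A_2$, and
$x$ is empty. If $F$ is empty, we test $E$ for satisfiability. Otherwise,
Lemma~\ref{lem:unary} shows that $E=F$ iff
$\{a\mid\lambda_j(a,a)\}\subseteq U_j$ for all $j$.

Now take a cumulative tower of depth $k\geq2$ over $\Delta_i$. Either its first
two levels decide it, or Lemma~\ref{lem:peel} applies. By
Lemma~\ref{lem:unary}, conjunctions $\bigwedge_jU_j(y_j)$ satisfy
\eqref{eq:local}. In polynomial time, we thus obtain an equivalent cumulative
tower of depth $k-2$ over $\Delta_{i+1}$. Each new guard is one old guard with
at most one additional atom per variable of the original tower. So the size
stays polynomial, however often the step is repeated.

If $k\leq2r$, repeating the step ends at depth $0$, or at depth $1$ over some
$\Delta_i$ with $i<r$. If $r=\infty$, this is a single polynomial-time algorithm
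for all depths, since only finitely many languages $\Delta_i$ occur. This proves
Part 2.

If $k>2r$, then $r$ steps decide the tower or leave one of depth $k-2r$ over
$\Delta_r$. For finitely bounded $\Gamma$, the relations of $\Delta_r$ have
quantifier-free definitions in the underlying homogeneous structure. A position
can be represented by its atomic type, which has polynomial size. By
homogeneity, the available moves correspond to the extensions of this type that
avoid the forbidden substructures, and these can be recognized in polynomial
time. Hence the remaining game is decided in $\Sigma^P_{k-2r}$. The same
representation decides $\SU(\Gamma)$ in polynomial space. This proves Part 3.
\end{proof}

%-----------------------------------------------------------------------------

\section{Beyond NP with Any Language of Finite Rank}
\label{sec:beyond}

In this section, $\Gamma$ is arbitrary. There are two obstacles to hardness.
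First, a generator has only one tester, so relations defined by towers cannot
simply be conjoined. Second, the domain need not contain two definable elements
that could serve as truth values. We address these in turn.

\subsection{Running Many Tests in One Tower}

\begin{definition}[Check]
A \emph{check} for a relation $R$ is a tower over $\Gamma$ of odd depth that
defines $R$ and is \emph{fair}: for all parameter values, Player~2 has a
strategy that ensures never being the first violator.
\end{definition}

Every pp formula is a check of depth $1$. Given a check of depth $c$ for $R$ and
an odd $t\leq c$, let $R^t$ be the relation defined by its first $t$ guards.
Then $R^1\supseteq R^3\supseteq\dots\supseteq R^c=R$. Let $R^{-1}$ be the full
relation, checked by the empty conjunction. The \emph{lifetime} of a tuple is
the least $t$ such that it is not in $R^t$, or $\infty$ if it is in $R$. The
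first $t$ guards form a check for $R^t$, in which lifetimes up to $t$ are
unchanged and the others are $\infty$.

We assemble towers from copies of checks. To say that the player of round $i$
\emph{claims} $R(a)$ means the following. A copy of the check for $R$, with
fresh variables and with arguments $a$ fixed in or before round $i$, has its
guards conjoined to those of rounds $i,i+1,\dots$. The claimant acts as
Player~1 of the copy. If $a$ has lifetime $t$, then the \emph{deadline} of the
claim is $i-1+t$. It is finite exactly when the claim is false.

\begin{lemma}\label{lem:deadline}
In a tower assembled from claims, either player $\Pi$ can play inside the copies
so that the following hold, however the other variables are chosen.
\begin{enumerate}
\item If the opponent makes a false claim, then some guard is violated.
\item If for every false claim of $\Pi$ the opponent makes a claim with a
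smaller deadline, then $\Pi$ is not the first violator.
\end{enumerate}
\end{lemma}

\begin{proof}
In a copy for a true claim of the opponent, $\Pi$ follows the fairness strategy.
For a false claim with lifetime $t$, $\Pi$ follows a winning strategy of
Player~2 for the first $t$ guards. Then $\Pi$ is never the first violator within
these copies, and a false claim leads to a violation by its deadline. This gives
the first statement.

For a claim of $\Pi$ with lifetime $t>1$ and depth $c$, let $\Pi$ follow a
winning strategy for the first $\min(t-2,c)$ guards. Then $\Pi$ is not the first
violator within the copy before its deadline, which also holds trivially for
$t=1$. Suppose that $\Pi$ commits the first violation of the whole tower, in
round $n$. It is the first violation within some copy. That copy must belong to
a false claim of $\Pi$ with deadline at most $n$. A claim of the opponent with a
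smaller deadline would have caused an earlier violation.
\end{proof}

\begin{lemma}\label{lem:closure}
The following checks can be constructed in polynomial time.
\begin{enumerate}
\item[(a)] A pp formula whose atoms have checks of depth at most $c$, with $c$
odd, has a check of depth $c$ with one copy per atom.
\item[(b)] If $E$ and $F$ have checks of depths $c$ and $c'$, then $E\rhd F$ has
a check of depth $c+c'+1$ with two copies of the former and one of the latter.
\item[(c)] If $E$ and $F$ have checks of depth $c$, then $E\rhd F$ has a check
of depth $c+2$ with $O(c)$ copies of these checks and their truncations.
\end{enumerate}
In particular, every relation in $\Gamma_i$ has a check of depth $2i+1$.
\end{lemma}

\begin{proof}
In each case, the player under consideration plays as in
Lemma~\ref{lem:deadline}. For (a), Player~1 chooses the quantified variables in
round $1$ and claims every atom. Player~2 makes no claims, so the tower is fair.
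Player~1 wins iff all claims can be made true.

For (b) and (c), consider the following scheme, where $n\geq3$ is odd and the
tower has odd depth.
\begin{itemize}
\item In round $1$, Player~1 chooses $y'$ and claims $E(x,y')$.
\item In round $2$, Player~2 chooses $y$ and claims $E(x,y)$.
\item In round $n$, Player~1 claims $F(x,y)$.
\end{itemize}
Here $E$ may be a conjunction whose parts are claimed separately. We show that
the scheme is a check for $E\rhd F$ under the following condition.
\begin{quote}
$(*)$ Whenever $E(x,y)$ and $F(x,y)$ are both false, some claim of round $2$ has
a smaller deadline than the claim of round $n$.
\end{quote}
By choosing $y=y'$, Player~2 only repeats claims made one round earlier. So the
scheme is fair. Let $x\notin E\rhd F$. If $E(x,y')$ is false, then Player~2 wins
with $y=y'$. Otherwise there is a $y\in E(x)\setminus F(x)$, and Player~2 wins
by choosing it. Now let $x\in E\rhd F$, and let Player~1 choose $y'\in E(x)$.
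Only the last claim of Player~1 can be false. In that case $E(x,y)$ is false
too, and $(*)$ applies. So Player~1 is not the first violator, and wins because
the depth is odd.

For (b), take $n=c+2$. A false claim of round $2$ has deadline at most $c+1$, so
$(*)$ holds.

For (c), we use the identity
\[
E\rhd F=\bigcap_{t=1,3,\dots,c}\bigl((E\land F^{t-2})\rhd F^t\bigr).
\]
The inclusion from left to right holds because $F\subseteq F^t$ for all $t$.
Conversely, if $x$ belongs to the right side, then
$\emptyset\neq E(x)\subseteq F^t(x)$ by induction on $t$. By (a), it suffices to
give a check of depth $c+2$ for each term. Apply the scheme to
$E\land F^{t-2}$ and $F^t$ with $n=c+3-t$, so that the last copy ends in round
$c+2$. Suppose that both relations are false at $(x,y)$, and let $\ell\leq t$ be
the lifetime of $(x,y)$ for $F$. The last claim has deadline $c+2-t+\ell$. If
$\ell<t$, then the claim $F^{t-2}(x,y)$ of round $2$ has the smaller deadline
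$\ell+1$. If $\ell=t$, then $F^{t-2}(x,y)$ is true. So $E(x,y)$ is false, and
its deadline is at most $c+1<c+2$. This proves $(*)$.

The final statement follows from (a) and (c) by induction on $i$.
\end{proof}

\subsection{Truth Values from a Preorder}

Let $\Gamma$ have finite rank $r$. Choose $R\in\Gamma_r$ with $R(a,c)$,
$R(b,c)$, and $R(b,d)$, but not $R(a,d)$. From now on, variables range over
pairs $u=(u',u'')$ of tuples of the same length as $a$. Put
$N(u)=R(u')\cap R(u'')$ and define
\[
u\sq v\quad\text{iff}\quad\emptyset\neq N(u)\subseteq N(v).
\]
This relation is in $\Gamma_{r+1}$ and is a preorder on the pairs with
$N(u)\neq\emptyset$. It has a strict instance: $(a,b)\sq(b,b)$ holds, but the
converse does not.

Given $s\sq t$, let
\[
I=\{z\mid s\sq z\sq t\},\qquad I^+=\{w\in I\mid w\not\sq s\}.
\]
All relations below have $s$ and $t$ as additional arguments, which we omit. For
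$w,z\in I$, write $w\perp z$ if every $v\in I$ with $v\sq w$ and $v\sq z$
satisfies $v\sq s$. There is always such a $v$, namely $s$. So $\perp$ is
defined by one use of $\rhd$ and belongs to $\Gamma_{r+2}$.

We say that $w\in I^+$ gives $z\in I$ the \emph{value} $1$ if $w\sq z$, and the
value $0$ if $w\perp z$. A \emph{refinement} of $w$ is a $w'\in I^+$ with
$w'\sq w$. The definitions yield three facts.
\begin{enumerate}
\item[(F1)] No $w$ gives $z$ both values, and values persist under refinement.
\item[(F2)] Every $w$ has a refinement that gives $z$ a value. Indeed, either
$w\perp z$, or some member of $I^+$ lies below both $w$ and $z$.
\item[(F3)] Every $w$ gives $s$ the value $0$ and $t$ the value $1$.
\end{enumerate}

A Boolean condition on $z_1,\dots,z_n\in I$ is \emph{forced} if it is satisfied
by the values from every $w\in I^+$ that gives values to all of
$z_1,\dots,z_n$. For each condition, this is a relation in $\Gamma_{r+3}$. To
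see this, conjoin $z_1,\dots,z_n\in I$ with the relations
\[
\Bigl(w\in I\land\bigwedge_{\varepsilon_j=1}w\sq z_j\land
\bigwedge_{\varepsilon_j=0}w\perp z_j\Bigr)\rhd(w\sq s)
\]
for all assignments $\varepsilon\in\{0,1\}^n$ that falsify the condition. Here
$w$ is the quantified variable, and the fiber is nonempty because it contains
$s$.

The set $I$ need not be closed under any Boolean operations. We therefore
restrict the universal player to elements on which case distinctions are
possible. Call $u\in I$ a \emph{selector} if for all $p,q\in I$ there is a
$z\in I$ such that
\[
z\leftrightarrow\bigl((u\land p)\lor(\lnot u\land q)\bigr)
\]
is forced. Being a selector is a relation in $\Gamma_{r+4}$. By (F1) and (F3),
both $s$ and $t$ are selectors, with $z=q$ and $z=p$, respectively.

\begin{lemma}\label{lem:select}
If $u_1,\dots,u_n$ are selectors and $f$ is an $n$-ary Boolean function, then
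there is a $z\in I$ such that $z\leftrightarrow f(u_1,\dots,u_n)$ is forced.
\end{lemma}

\begin{proof}
For $n=0$, take $s$ or $t$. Otherwise, induction gives $p$ and $q$ for
$f(u_1,\dots,u_{n-1},1)$ and $f(u_1,\dots,u_{n-1},0)$. Obtain $z$ from the
selector $u_n$. Suppose that $w$ gives values to $z,u_1,\dots,u_n$. By (F1) and
(F2), some refinement keeps these values and also gives values to $p$ and $q$.
The three forced conditions then imply $z\leftrightarrow f(u_1,\dots,u_n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Part 1]
Let $\Phi=\forall X_1\exists Y_1\cdots\forall X_m\exists Y_m\,\varphi$ be a QBF
with blocks $X_i,Y_i$ and with $\varphi$ in 3-CNF. Its truth is
$\Pi^P_{2m}$-complete for fixed $m$ and PSPACE-complete in general
\citep{SM73,Wrathall76}. Let each Boolean variable of $\Phi$ now range over
pairs as above. Let $H_{m+1}$ say that every clause of $\varphi$ is forced. For
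$1\leq i\leq m$, put
\[
H_i=\bigl(s\sq t\land\text{all members of $X_i$ are selectors}\bigr)\rhd
\exists Y_i\,\bigl(\text{all members of $Y_i$ are in $I$}\land H_{i+1}\bigr).
\]
Here $\rhd$ quantifies $X_i$, and for $i=1$ it also quantifies $s$ and $t$. Thus
$H_1$ is a sentence. Since $s$ is a selector whenever $s\sq t$, each $\rhd$ acts
as an ordinary restricted universal quantifier. We claim that $H_1$ is true iff
$\Phi$ is.

Suppose that $\Phi$ is true, and fix Skolem functions for it. Let $s\sq t$ and
the successive selectors be arbitrary. For each existential variable, choose the
element that Lemma~\ref{lem:select} provides for its Skolem function and the
preceding selectors. Suppose that $w\in I^+$ gives values to the variables of a
clause. Refine $w$ until it gives values to all variables. These values obey the
Skolem functions, so they satisfy the clause. By (F1), so did the original
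values. Thus every clause is forced, and $H_1$ is true.

Suppose that $\Phi$ is false. The universal player chooses $s\sq t$ with
$t\not\sq s$ and maintains an element $w\in I^+$, initially $t$. After each
existential block, $w$ is refined until it gives values to the members of that
block. The universal player reads these values as Boolean moves, follows a
winning strategy for $\Phi$, and plays the selector $s$ for $0$ and $t$ for $1$.
By (F1) and (F3), the final $w$ gives all variables the values of this Boolean
play. They falsify a clause, which is therefore not forced. So $H_1$ is false.

It remains to turn $H_1$ into a tower. Its basic ingredients are finitely many
fixed relations from $\Gamma_{r+4}$. They have fixed checks of depth $2r+9$,
which use finitely many relations of $\Gamma$. With parts (a) and (b) of
Lemma~\ref{lem:closure}, the check for $H_i$ contains only one copy of the check
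for $H_{i+1}$. So a check for $H_1$ can be built in polynomial time, and
$\SU(\Gamma)$ is PSPACE-hard.

For fixed $m$, use part (c) instead of (b). The size grows by a constant factor
at each of the $m$ steps, and the final depth is $2r+9+2m$. This depth is
therefore $\Pi^P_{2m}$-hard, and so also $\Sigma^P_{2m-1}$-hard. Adding an empty
first round negates a tower, so depth $2r+10+2m$ is $\Sigma^P_{2m}$-hard.
Together, these cases cover every $k>2r+10$.
\end{proof}

%-----------------------------------------------------------------------------

\section{Conclusion}
\label{sec:concl}

We have determined which finite languages over finite and $\omega$-categorical
structures support programming throughout the PH under the stable-unstable
semantics. If testing ever exposes a non-rectangular relation, then nesting
reaches every level with a constant lag, and unbounded nesting is PSPACE-hard.
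Otherwise, all testers can be eliminated in polynomial time. The hardness result
holds over every domain, while Example~\ref{ex:sharp} shows that the algorithm
needs an assumption such as tameness.

Two questions remain open. For finitely bounded languages, we locate the
complexity at a fixed depth only within ten levels, and an exact answer would
include a classification of their CSPs. We also do not know whether the rank can
be computed from a finite description of such a language.

%-----------------------------------------------------------------------------

\begin{thebibliography}{99}
\small

\bibitem[Amendola et~al.(2019)]{ART19}
Amendola, G., Ricca, F., and Truszczy\'nski, M. 2019.
Beyond NP: Quantifying over answer sets.
\emph{Theory and Practice of Logic Programming} 19(5--6).

\bibitem[Barto(2018)]{Barto18}
Barto, L. 2018.
Finitely related algebras in congruence modular varieties have few subpowers.
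\emph{Journal of the European Mathematical Society} 20(6).

\bibitem[Benedetti et~al.(2007)]{BLV07}
Benedetti, M., Lallouet, A., and Vautard, J. 2007.
QCSP made practical by virtue of restricted quantification.
In \emph{Proceedings of IJCAI}.

\bibitem[Bodirsky(2021)]{Bodirsky21}
Bodirsky, M. 2021.
\emph{Complexity of Infinite-Domain Constraint Satisfaction}.
Cambridge University Press.

\bibitem[Bodirsky et~al.(2026)]{BBHS26}
Bodirsky, M., Bradley-Williams, D., Hrushovski, E., and Spiess, C. 2026.
A non-dichotomy for CSPs of stable $\omega$-categorical structures.
arXiv:2610.19940.

\bibitem[Bodirsky and Chen(2009)]{BC09}
Bodirsky, M. and Chen, H. 2009.
Relatively quantified constraint satisfaction.
\emph{Constraints} 14(1).

\bibitem[Bodirsky and Grohe(2008)]{BG08}
Bodirsky, M. and Grohe, M. 2008.
Non-dichotomies in constraint satisfaction complexity.
In \emph{Proceedings of ICALP}.

\bibitem[Bogaerts et~al.(2016)]{BJT16}
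Bogaerts, B., Janhunen, T., and Tasharrofi, S. 2016.
Stable-unstable semantics: Beyond NP with normal logic programs.
\emph{Theory and Practice of Logic Programming} 16(5--6).

\bibitem[B\"orner et~al.(2009)]{BBCJK09}
B\"orner, F., Bulatov, A., Chen, H., Jeavons, P., and Krokhin, A. 2009.
The complexity of constraint satisfaction games and QCSP.
\emph{Information and Computation} 207(9).

\bibitem[Bova et~al.(2013)]{BCV13}
Bova, S., Chen, H., and Valeriote, M. 2013.
Generic expression hardness results for primitive positive formula comparison.
\emph{Information and Computation} 222. arXiv:1205.5745.

\bibitem[Bulatov(2017)]{Bulatov17}
Bulatov, A. 2017.
A dichotomy theorem for nonuniform CSPs.
In \emph{Proceedings of FOCS}.

\bibitem[Bulatov and Dalmau(2006)]{BD06}
Bulatov, A. and Dalmau, V. 2006.
A simple algorithm for Mal'tsev constraints.
\emph{SIAM Journal on Computing} 36(1).

\bibitem[Dyer and Richerby(2013)]{DR13}
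Dyer, M. and Richerby, D. 2013.
An effective dichotomy for the counting constraint satisfaction problem.
\emph{SIAM Journal on Computing} 42(3).

\bibitem[Eirinakis et~al.(2014)]{ERSW14}
Eirinakis, P., Ruggieri, S., Subramani, K., and Wojciechowski, P. 2014.
On quantified linear implications.
\emph{Annals of Mathematics and Artificial Intelligence} 71(4).

\bibitem[Eiter and Polleres(2006)]{EP06}
Eiter, T. and Polleres, A. 2006.
Towards automated integration of guess and check programs in answer set
programming: A meta-interpreter and applications.
\emph{Theory and Practice of Logic Programming} 6(1--2).

\bibitem[Gelfond and Lifschitz(1988)]{GL88}
Gelfond, M. and Lifschitz, V. 1988.
The stable model semantics for logic programming.
In \emph{Proceedings of ICLP}.

\bibitem[Guzm\'an-Pro and Rydval(2026)]{GR26}
Guzm\'an-Pro, S. and Rydval, J. 2026.
The polynomial hierarchy and $\omega$-categorical CSPs.
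arXiv:2604.24539.

\bibitem[Haase et~al.(2024)]{HMP24}
Haase, C., Mansutti, A., and Pouly, A. 2024.
On polynomial-time decidability of $k$-negations fragments of first-order
theories. arXiv:2407.18420.

\bibitem[Kannan and Bachem(1979)]{KB79}
Kannan, R. and Bachem, A. 1979.
Polynomial algorithms for computing the Smith and Hermite normal forms of an
integer matrix.
\emph{SIAM Journal on Computing} 8(4).

\bibitem[Kunen(1980)]{Kunen80}
Kunen, K. 1980.
\emph{Set Theory: An Introduction to Independence Proofs}.
North-Holland.

\bibitem[Lifschitz and Turner(1994)]{LT94}
Lifschitz, V. and Turner, H. 1994.
Splitting a logic program.
In \emph{Proceedings of ICLP}.

\bibitem[Palyutin(1980)]{Palyutin80}
Palyutin, E.~A. 1980.
Categorical Horn classes, I.
\emph{Algebra and Logic} 19.

\bibitem[Post(1941)]{Post41}
Post, E.~L. 1941.
\emph{The Two-Valued Iterative Systems of Mathematical Logic}.
Princeton University Press.

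\bibitem[Smith(1966)]{Smith66}
Smith, C.~A.~B. 1966.
Graphs and composite games.
\emph{Journal of Combinatorial Theory} 1(1).

\bibitem[Stockmeyer and Meyer(1973)]{SM73}
Stockmeyer, L. and Meyer, A. 1973.
Word problems requiring exponential time.
In \emph{Proceedings of STOC}.

\bibitem[Wrathall(1976)]{Wrathall76}
Wrathall, C. 1976.
Complete sets and the polynomial-time hierarchy.
\emph{Theoretical Computer Science} 3(1).

\bibitem[Zhuk(2020)]{Zhuk20}
Zhuk, D. 2020.
A proof of the CSP dichotomy conjecture.
\emph{Journal of the ACM} 67(5).

\bibitem[Zhuk(2024)]{Zhuk24}
Zhuk, D. 2024.
$\Pi^P_2$ vs PSpace dichotomy for the quantified constraint satisfaction
problem. arXiv:2404.03844.

\bibitem[Zhuk and Martin(2022)]{ZM22}
Zhuk, D. and Martin, B. 2022.
QCSP monsters and the demise of the Chen conjecture.
\emph{Journal of the ACM} 69(5).

\bibitem[Zhuk et~al.(2023)]{ZMW23}
Zhuk, D., Martin, B., and Wrona, M. 2023.
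The complete classification for quantified equality constraints.
In \emph{Proceedings of SODA}.

\end{thebibliography}

\end{document}
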